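# When Does a Network of Learning Automata Beat Pure Chance? A Sharp Criterion for Shared Local Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*— An irregular cellular learning automaton (ICLA) is expedient if each cell does better than it would by switching, alone, to random play. This does not imply that the network does as well as one in which every cell plays at random. We call the latter property collective expediency and study it for shared local rules, which charge each penalty term to all the cells on which it depends. Consider the linear scheme with $m$ actions, reward parameter $a>0$ and penalty parameter $b>0$. In the small-step limit, it is collectively expedient on every finite graph under every positive shared rule if and only if $a/b\le\theta_m$. The constant $\theta_m$ has a variational formula, with $\theta_2=3$ and $\theta_m=1+(1+o(1))/\log m$. Up to the threshold we prove a finite-time bound for the stochastic process. Beyond it we construct complete networks whose long-run penalty exceeds that of pure chance by any prescribed factor, for all sufficiently small steps and every initial configuration. For a class of smooth nonlinear reward-penalty schemes with two actions, we give a necessary and sufficient criterion. In this class, collective expediency is incompatible with ε-optimality.**

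***Index Terms*— Irregular cellular learning automata, Collective expediency, Reward-penalty schemes, Relative entropy, Stochastic stability.**

## I. Introduction

A learning automaton (LA) chooses actions at random and adjusts their probabilities according to the penalties it receives. The classical theory ranks such automata by their performance in a stationary environment [2], [3]. Expediency, the weakest requirement, asks for a smaller penalty than uniform random choice. The stronger requirement of ε-optimality asks for nearly the penalty of the best action. The linear reward-penalty scheme $L_{RP}$ is only expedient. The scheme $L_{R\varepsilon P}$, whose penalty parameter is much smaller than its reward parameter, is ε-optimal.

Cellular learning automata place an LA at each site of a lattice [4]. Esnaashari and Meybodi [1] replaced the lattice by an arbitrary graph, obtaining ICLA, and asked whether this network learns. Their stated standard is that a learning model should outperform the corresponding pure-chance model, and they define both the pure-chance ICLA and the total penalty of a network. Their formal notion of expediency, however, replaces one cell at a time by a pure-chance automaton while the others keep their learned behavior. It does not compare the two networks.

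We make that comparison. Some restriction on the local rule is needed, since cells can otherwise profit by harming one another (Example 1). We use *shared rules*: the objective is a sum of nonnegative local terms, and each cell is penalized by the terms in which it takes part. Conflict counts in channel assignment, weighted constraint satisfaction and common-payoff games all have this form. In this generality pure chance is a demanding benchmark. Even for satisfiable formulas with three distinct variables per clause, it is NP-hard to reduce the number of violated clauses below that of a random assignment by a fixed factor [5].

The results are as follows.

1. The linear scheme with $a,b>0$ is collectively expedient exactly when $a/b\le\theta_m$ (Theorem 4). For two actions the condition is $a\le 3b$. It holds for every number of actions exactly when $a\le b$, so $L_{RP}$ is the boundary case.
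2. In this range, and for $b\le1/4$, the guarantee holds at every horizon with an explicit error (Theorem 1). The network need not converge. For $L_{RP}$ the long-run benchmark improves from pure chance to the value of a convex program (Theorem 2).
3. Outside this range, some complete networks are worse than pure chance by an arbitrarily large factor for all sufficiently small steps (Theorems 3 and 4). This holds in the long run from every initial configuration, so it is not the effect of a bad start.
4. For the smooth two-action schemes of Definition 1, one inequality characterizes collective expediency (Theorem 5). If such a scheme is collectively expedient and one action has half the penalty of the other, its limiting probability of the better action is below $0.8$ (Corollary 2).

The closest earlier work is [1] and its continuation to dynamic networks [6]. For reward-inaction automata ($b=0$), which we do not treat, the mean dynamics have been analyzed for common payoffs [7] and commutative rules [4]. Those analyses concern local optima. Theorem 5 is a network counterpart of the characterization of absolute expediency in [8]. The uniform benchmark for a single online learner is studied in [9]. In [10] it is shown that changing the exploration rate of Q-learning can lead to much better or much worse equilibria of a potential game. To our knowledge, no criterion for the comparison with the pure-chance network was known.

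Several tools have precedents. Entropy is used to analyze penalty-driven local search in [11], and the convex program in Theorem 2 is a form of Gurvits's capacity [12]. Lemma 6 compares entrance and exit costs in the manner of Freidlin and Wentzell [13]. That state-dependent noise can change equilibrium selection was shown in [14]. We use the definitions of [1] but none of its theorems.

Section II recalls the model, and Section III defines collective expediency. Section IV contains the results, Section V gives two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Learning Automata and ICLA

### A. Learning Automata

An LA with $m\ge2$ actions keeps a probability vector $p$. It draws an action $r$ from $p$ and receives a penalty $\beta\in[0,1]$. Let $e_r$ be the $r$th unit vector, $u$ the uniform vector, and $\bar e_r$ the uniform distribution on the actions other than $r$. The *linear scheme* is

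$$p'=p+a(1-\beta)(e_r-p)+b\beta(\bar e_r-p). \tag{1}$$

The case $a=b$ is $L_{RP}$. Put $\kappa=a+b/(m-1)$ and $b'=bm/(m-1)$. If action $r$ has mean penalty $d_r$, then

$$\mathrm E[p'-p]=(p\cdot d)\,[(a-b)p+b'u]-\kappa\,p\circ d, \tag{2}$$

where $\circ$ is the coordinatewise product.

**Definition 1.** A *smooth reward-penalty scheme*, or *smooth scheme*, with step $a$ is an update

$$p'=p+a\,[(1-\beta)\rho(p)(e_r-p)+\beta h_r(p)]. \tag{3}$$

Here $\rho>0$ and the vectors $h_r$ are smooth on the closed simplex and do not depend on $a$. Writing $\xi_r(p)=h_r(p)-\rho(p)(e_r-p)$, we require the following.

- For small $a$, the update preserves the simplex.
- $h_r(p)_s>0$ whenever $s\ne r$ and $p_s=0$. That is, a penalty revives abandoned actions.
- $\xi_r(p)_r<0$ whenever $p_r>0$. That is, a penalty leaves the chosen action less likely than a reward does.

For a fixed ratio $a/b\in(0,\infty)$, scheme (1) is smooth. The mean increment of (3) is $af(p,d)$, where

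$$f(p,d)=\sum_r p_rd_r\,\xi_r(p). \tag{4}$$

A pair $(\pi,d)$ of positive vectors with $f(\pi,d)=0$ is a *rest point*. It is *linearly stable* if all eigenvalues of the Jacobian of $f(\cdot,d)$ at $\pi$, on the tangent space of the simplex, have negative real part.

### B. Irregular Cellular Learning Automata

An ICLA has an LA with $m_i$ actions at each vertex, or *cell*, $i$ of a finite graph. Its *configuration* is $p=(p_i)_i$. At each step the cells draw their actions independently, giving a joint action $x$. Each cell then updates with a signal $\beta_i\in[0,1]$.

Given $x$, the signals have a fixed joint law with means $F^i(x)$. The *local rule* $F^i$ depends only on the actions of $i$ and its neighbors. Both deterministic and binary signals are allowed. The rule is *positive* if $F^i(x)>0$ for all $i$ and $x$, as is assumed in [1]. Put

$$d_{ir}(p)=\mathrm E_p[F^i(r,x_{-i})],\qquad D_i(p)=\sum_rp_{ir}d_{ir}(p). \tag{5}$$

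We write $f(p)$ for the vector field with components $f(p_i,d_i(p))$. The letter $u$ also denotes the configuration of the *pure-chance ICLA*, in which every $p_i$ is uniform.

## III. Shared Rules and Collective Expediency

**Definition 2.** A rule is *shared* if there are functions $\psi_C\ge0$, indexed by cliques $C$ of the graph, and constants $w_i>0$ such that

$$F^i(x)=\frac1{w_i}\sum_{C\ni i}\psi_C(x_C). \tag{6}$$

The *network penalty* is

$$\Phi(p)=\sum_C\sum_{x_C}\psi_C(x_C)\,p_C(x_C),\qquad p_C(x_C)=\prod_{i\in C}p_{ix_i}. \tag{7}$$

A *team* is a complete graph with one term, involving all cells, and with all $w_i=1$.

If the cliques used have equal size and the $w_i$ are equal, then $\Phi$ is a constant multiple of the total average penalty $\sum_iD_i$ of [1]. Let

$$\Phi_T=\frac1T\sum_{k=0}^{T-1}\mathrm E\,\Phi(p(k)).$$

**Definition 3.** A smooth scheme is *collectively expedient* if

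$$\limsup_{a\to0}\ \limsup_{T\to\infty}\ \Phi_T\le\Phi(u) \tag{8}$$

for every ICLA whose cells use this scheme under a positive shared rule, and for every initial configuration. For the linear scheme, $a/b$ is held fixed.

Equality must be allowed because the rule may be constant. Corollary 1 treats strict inequality.

For a probability vector $p$ on $m$ actions, define

$$S(p)=\mathrm{KL}(p\|u),\qquad K(p)=\mathrm{KL}(u\|p),\qquad J(p,d)=\sum_rp_rd_r\log(mp_r). \tag{9}$$

Here KL is relative entropy, logarithms are natural, and $0\log0=0$. For a configuration $p$, define

$$\Gamma(p)=\sum_C\sum_{x_C}\psi_C(x_C)\Big[p_C\log\frac{p_C}{u_C}-p_C+u_C\Big](x_C). \tag{10}$$

The following identity reduces the comparison of two networks to quantities belonging to single cells.

**Lemma 1.** For a shared rule, $\Gamma\ge0$ and

$$\Phi(p)+\Gamma(p)-\Phi(u)=\sum_iw_i\,J(p_i,d_i(p)). \tag{11}$$

If the rule is positive, then $\Gamma(p)=0$ only for $p=u$.

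***Proof*:** Each bracket in (10) is nonnegative and vanishes only if $p_C(x_C)=u_C(x_C)$. The left side of (11) equals

$$\sum_C\mathrm E_p\Big[\psi_C(x_C)\sum_{i\in C}\log(m_ip_{ix_i})\Big].$$

Exchanging the sums and using (6) gives the right side.

Suppose that the rule is positive and $\Gamma(p)=0$. Let each $x_j$ be a most probable action of cell $j$. Every cell lies in some $C$ with $\psi_C(x_C)>0$. For this $C$ we have $\prod_{j\in C}m_jp_{jx_j}=1$. Each factor is at least $1$, so all cells of $C$ are uniform. ■

A *limit law* is a weak limit of stationary laws $\mu_a$ of the chain $p(k)$ along a sequence $a\to0$.

**Lemma 2.** Let the cells use a smooth scheme under a positive rule.

(i) For fixed small $a$, every limit point of the averaged laws $T^{-1}\sum_{k<T}\mathrm{Law}(p(k))$ is stationary.

(ii) Every limit law $\mu$ satisfies

$$\int\nabla\phi\cdot f\,d\mu=0\quad\text{for all }\phi\in C^2. \tag{12}$$

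(iii) Every limit law is supported where all $p_{ir}\ge\tau_0$. The constant $\tau_0>0$ depends only on the scheme and on an upper bound for the ratios $d_{ir}(p)/d_{is}(p)$.

***Proof*:** See Appendix A. ■

By (i) and compactness, (8) holds whenever $\int\Phi\,d\mu\le\Phi(u)$ for every limit law $\mu$.

## IV. Behavior of ICLA with a Shared Rule

The threshold for the linear scheme is defined by

$$\gamma_m=\inf_{p\ne u}\frac{K(p)}{S(p)},\qquad \theta_m=1+\frac m{m-1}\gamma_m. \tag{13}$$

**Lemma 3.** We have $0<\gamma_m\le1$, $\gamma_2=1$, and $\gamma_m\log m\to1$. In particular, $1<\theta_m\le3=\theta_2$.

***Proof*:** See Appendix B. ■

### A. Upper Bounds on the Penalty

**Lemma 4.** For scheme (1) with $0<b\le1/4$ and $0\le a\le\theta_mb$, every $p$ and every $d\in[0,1]^m$ satisfy

$$J(p,d)\le\frac{S(p)-\mathrm E\,S(p')}{\kappa}+6mb. \tag{14}$$

***Proof*:** We compare the value of $S$ after a full reward with its value after a full penalty. The details are in Appendix C. ■

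**Theorem 1.** Consider an ICLA with a shared rule. Let cell $i$ use the linear scheme with $0<b_i\le1/4$ and $0\le a_i\le\theta_{m_i}b_i$. For every initial configuration and every $T\ge1$,

$$\Phi_T+\frac1T\sum_{k<T}\mathrm E\,\Gamma(p(k))\le\Phi(u)+\sum_iw_i\Big(6m_ib_i+\frac{S(p_i(0))}{\kappa_iT}\Big). \tag{15}$$

***Proof*:** Condition on the history up to step $k$ and apply Lemma 4 to each term on the right of (11). Take expectations and sum over $k<T$. The values of $S$ telescope, and $S\ge0$. ■

For example, put a term with values in $[0,1]$ on each edge, let $w_i$ be the degree of $i$, and start identical automata at $u$. The time-averaged penalty per edge then exceeds that of pure chance by at most $12mb$, for every graph and every horizon.

The proof treats each step separately. It therefore also applies when the graph and the terms $\psi_C$ are chosen anew at each step from the past history, with the $w_i$ fixed. In that case $\Phi(u)$ is replaced by its expected time average.

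For $L_{RP}$ the benchmark can be lowered. Extend the polynomial (7) to positive arrays and define

$$\operatorname{cap}\Phi=\inf\Big\{\Phi(v):\ v_{ir}=e^{y_{ir}}/m_i,\ \ \sum_ry_{ir}=0\text{ for all }i\Big\}. \tag{16}$$

This is a convex program in $y$. Taking $y=0$ shows that $\operatorname{cap}\Phi\le\Phi(u)$.

**Theorem 2.** If the rule is shared and $0<a_i=b_i\le1/4$ for all $i$, then

$$\limsup_{T\to\infty}\Phi_T\le\operatorname{cap}\Phi+6\sum_iw_im_ia_i.$$

***Proof*:** Fix $v$ as in (16). Applying $s-t\le s\log(s/t)$ to each monomial gives

$$\Phi(p)-\Phi(v)\le\sum_iw_i\Big[J(p_i,d_i)-\sum_rp_{ir}d_{ir}y_{ir}\Big].$$

Since $a_i=b_i$ and $y_i\cdot u=0$, equation (2) gives

$$-\sum_rp_{ir}d_{ir}y_{ir}=\kappa_i^{-1}\,\mathrm E[y_i\cdot(p_i'-p_i)].$$

These terms telescope over time. Bound $J$ by Lemma 4, let $T\to\infty$, and take the infimum over $v$. ■

### B. Networks That Do Worse Than Chance

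We now show that one linearly stable rest point of a single automaton with $J>0$ destroys collective expediency. For a team with common penalty $H(x)$, write $H(p)=\mathrm E_pH(x)$.

**Lemma 5.** Suppose that a smooth scheme has a linearly stable rest point $(\pi,d)$ with $J(\pi,d)>0$. Then there are a team with penalty $0<H\le1$ and an interior configuration $p^*$ such that:

- $p^*$ is a linearly stable equilibrium of $\dot p=f(p)$;
- $H(p^*)>H(u)$;
- $H$ takes values below $H(p^*)$ arbitrarily near $p^*$.

***Proof*:** We start with a product penalty, under which each cell sees a multiple of the environment $d$. We then suppress the joint actions that account for almost all of the pure-chance penalty. This barely changes the linearization at $p^*$. See Appendix D. ■

A stable equilibrium need not govern the long run, because the process eventually leaves it. Products of many copies remove this difficulty.

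**Lemma 6.** Let $H$ and $p^*$ be as in Lemma 5, and let $0<\omega<H(p^*)$. Form a team of $L$ blocks with common penalty $\prod_{j=1}^LH(x^j)$. For all sufficiently large $L$, every limit law of this team is supported on $\{\Phi\ge\omega^L\}$.

***Proof*:** The drift of a team is proportional to its penalty, whereas the sampling noise is not. Regions of low penalty are therefore much easier to leave than a stable region of high penalty. The estimates are in Appendix E. ■

**Theorem 3.** Suppose that a smooth scheme has a linearly stable rest point with $J>0$. For every $R>1$, there are a team with positive penalty and a number $a_0>0$ such that

$$\liminf_{T\to\infty}\Phi_T\ge R\,\Phi(u)$$

for all $0<a<a_0$ and every initial configuration.

***Proof*:** Choose $H(u)<\omega<H(p^*)$. Take $L$ so large that Lemma 6 applies and $\omega^L>R\,H(u)^L=R\,\Phi(u)$. If no suitable $a_0$ existed, Lemma 2(i) would give stationary laws, with $a\to0$, satisfying $\int\Phi\,d\mu_a<R\,\Phi(u)$. A weak limit of these laws would contradict Lemma 6. ■

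### C. Characterization of Collective Expediency

**Theorem 4.** The linear scheme with $m$ actions and $a,b>0$ is collectively expedient if and only if $a/b\le\theta_m$. If $a/b>\theta_m$, the conclusion of Theorem 3 holds. The scheme is collectively expedient for all $m$ if and only if $a\le b$.

***Proof*:** Sufficiency follows from Theorem 1.

Suppose that $a/b>\theta_m$. By (13), some $\pi$ satisfies $(a-b)S(\pi)>b'K(\pi)$. This $\pi$ is interior because $K(\pi)$ is finite. Put

$$\lambda=\frac{a-b}{\kappa},\qquad z=\lambda\pi+(1-\lambda)u,\qquad d_r=\frac{z_r}{\pi_r}.$$

Then $0<\lambda<1$, $1-\lambda=b'/\kappa$ and $\pi\cdot d=1$. By (2), $(\pi,d)$ is a rest point. Moreover,

$$J(\pi,d)=\lambda S(\pi)-(1-\lambda)K(\pi)>0.$$

Up to a positive factor, the Jacobian at $\pi$ is $Mv=(v\cdot d)z+\lambda v-d\circ v$. Write a nonzero tangent vector as $v=\pi\circ y$. Then $\pi\cdot y=0$, so $y$ is not constant. Since variance is concave in the underlying law,

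$$\sum_r\frac{v_r(Mv)_r}{\pi_r}=\lambda\operatorname{Var}_\pi y-\operatorname{Var}_zy\le-(1-\lambda)\operatorname{Var}_uy<0.$$

Thus the rest point is linearly stable, and Theorem 3 applies. The last assertion follows from Lemma 3. ■

Now consider a general smooth scheme with two actions. Let $p$ be the probability of action 1, and put $A(p)=-\xi_1(p)_1$ and $B(p)=\xi_2(p)_1$. Definition 1 gives $A>0$ on $(0,1]$ and $B>0$ on $[0,1)$. The drift of $p$ is

$$f(p,d)=(1-p)d_2B(p)-p\,d_1A(p). \tag{17}$$

**Theorem 5.** A smooth two-action scheme is collectively expedient if and only if

$$\mathcal E(p):=B(p)\log(2p)+A(p)\log(2(1-p))\le0\quad\text{for all }0<p<1. \tag{18}$$

If (18) fails, the conclusion of Theorem 3 holds.

***Proof*:** Let $V$ satisfy $V'(p)=\log\big(p/(1-p)\big)/(A(p)+B(p))$. Comparing the coefficients of $d_1$ and $d_2$ verifies the identity

$$J(p,d)=\frac{pd_1+(1-p)d_2}{A(p)+B(p)}\,\mathcal E(p)-V'(p)f(p,d). \tag{19}$$

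Assume (18). Then Lemma 1 gives

$$\Phi+\Gamma-\Phi(u)\le-\nabla\phi\cdot f,\qquad \phi(p)=\sum_iw_iV(p_i).$$

By Lemma 2(iii), we may modify $\phi$ near the boundary to make it $C^2$ without changing it near the support of any limit law. Equation (12) now gives

$$\int(\Phi+\Gamma)\,d\mu\le\Phi(u) \tag{20}$$

for every limit law $\mu$. This proves sufficiency.

Conversely, suppose that $\mathcal E(p_0)>0$. After exchanging the actions if necessary, we have $p_0>1/2$. Put

$$G(p)=\frac{pA(p)}{(1-p)B(p)}.$$

This function tends to infinity as $p\to1$. For $d=(1,t)$, the drift is $(1-p)B(p)(t-G(p))$.

By (19), $J(p_0,(1,t))>0$ when $t=G(p_0)$. By Sard's theorem, we can choose a slightly larger $t$ that is a regular value of $G$ and preserves this inequality. The largest solution $\pi$ of $G(\pi)=t$ satisfies $\pi>p_0$ and $G'(\pi)>0$. It is therefore a linearly stable rest point.

The function $J(\cdot,(1,t))$ is convex, vanishes at $1/2$, and is positive at $p_0$. Hence it is positive at $\pi$, and Theorem 3 applies. ■

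**Corollary 1.** Let a collectively expedient smooth scheme be linear or have two actions. Suppose that, under a positive shared rule, $d_{ir}(u)$ is not constant in $r$ for some cell $i$. Then (8) is strict.

***Proof*:** Inequality (20) also holds in the linear case. To see this, integrate (15) against a stationary initial law, let $T\to\infty$, and then let $a\to0$.

Next, $f(u)\ne0$. In the linear case this follows from (2). In the two-action case, $\mathcal E$ has a maximum at $1/2$, which forces $A(1/2)=B(1/2)$, and (17) applies.

Linear test functions in (12) give $\int f\,d\mu=0$. Hence no limit law is the point mass at $u$. By Lemma 1, $\int\Gamma\,d\mu>0$, so $\int\Phi\,d\mu<\Phi(u)$. By Lemma 2(i) and compactness, the left side of (8) equals $\int\Phi\,d\mu$ for some limit law $\mu$. ■

**Corollary 2.** Run a collectively expedient smooth two-action scheme alone in a stationary environment with $d_2=2d_1>0$. Every limit law is supported on $\{p<0.8\}$. Consequently, no family of such schemes is ε-optimal in the small-step limit.

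***Proof*:** Taking $\phi'=f$ in (12) shows that a limit law is supported on zeros of $f$. These are interior, and (18) and (19) give $J\le0$ there. However,

$$J(0.8,d)=0.4\,d_1\log1.024>0.$$

Since $J(\cdot,d)$ is convex and vanishes at $1/2$, it is positive for all $p\ge0.8$. ■

The bound is nearly attained by a linear scheme. In this environment, the scheme with $a=3b$ has the unique rest point $(\sqrt{17}-1)/4\approx0.781$. The rest point of $L_{RP}$ is $2/3$.

## V. Examples

Both examples use two adjacent $L_{RP}$ automata with two actions and deterministic signals.

### A. Example 1: Sharing Cannot Be Dropped

Let $F^1(x)=c_{x_1}g_{x_2}$ and $F^2(x)=c_{x_2}g_{x_1}$, where $c=(1/2,1)$ and $g=(1,1/4)$. The drift of $p_{i1}$ is a positive multiple of $2/3-p_{i1}$. Using $\phi=\sum_i(p_{i1}-2/3)^2$ in (12), we see that the only limit law has $p_{11}=p_{21}=2/3$.

Each cell then pays $1/2$. It would pay $9/16$ by switching alone to random play, so both cells satisfy the expediency inequality of [1] in the limit. In the pure-chance ICLA, however, each cell pays only $15/32$.

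### B. Example 2: An Error Proportional to the Step Is Necessary

Let the common penalty be $1$ when the actions agree and $1/2$ otherwise. Encode the actions as $s_i=\pm1$ and put $y_i=p_{i1}-p_{i2}$. Update (1) becomes

$$y_i'=(1-a)y_i-a(s_1+s_2)/2.$$

Starting from $u$, we have $y_1=y_2=y$ at all times, and

$$\mathrm E[y'^2\mid y]=(1-2a)^2y^2+a^2(1-y^2)/2.$$

Since $\Phi=(3+y^2)/4$, it follows for $0<a\le1$ that

$$\lim_{k\to\infty}\mathrm E\,\Phi(p(k))=\Phi(u)+\frac a{4(8-7a)}.$$

Thus the error in Theorem 1 has the right order in the step. A cell that switches alone to random play pays exactly $3/4$ here. The expediency inequality in [1, Theorem 5] therefore also needs an error term at a fixed step.

## VI. Conclusion

For shared rules, the comparison between an ICLA and the pure-chance ICLA is governed by the single-cell quantity $J(p,d)$. For linear schemes with $a,b>0$, this gives the exact threshold $a/b\le\theta_m$. For smooth two-action schemes, it gives criterion (18). The usual ranking of schemes is reversed under this criterion: $L_{RP}$ is collectively expedient for every number of actions, whereas $L_{R\varepsilon P}$ with $0<b<a/3$ can be arbitrarily worse than chance.

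The counterexamples use large complete graphs, small absolute penalties, and steps that are very small in terms of the network size. We have not determined the threshold for fixed rules with pairwise terms only. We also have no sufficient criterion for general nonlinear schemes with more than two actions.

## Appendix A

***Proof of Lemma 2*:** The chain is Feller on a compact space, so (i) is the Krylov–Bogolyubov argument.

For (ii), Taylor's formula gives

$$\mathrm E[\phi(p')-\phi(p)\mid p]=a\nabla\phi(p)\cdot f(p)+O(a^2)$$

uniformly in $p$. Integrate against $\mu_a$, divide by $a$, and pass to the limit.

For (iii), observe that when $p_s=0$,

$$f(p,d)_s=\sum_{r\ne s}p_rd_rh_r(p)_s>0.$$

The function $f$ is continuous and is homogeneous in $d$. By compactness, there is $\tau_0>0$ such that $f(p,d)_s>0$ whenever $p_s\le\tau_0$ and the ratios of the entries of $d$ obey the given bound. Take $\phi=(\tau_0-p_{is})_+^3$ in (12). The integrand is negative where $p_{is}<\tau_0$ and zero elsewhere. Hence this set has measure zero. ■

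## Appendix B

***Proof of Lemma 3*:** Put $\phi_1(t)=t\log t-t+1$ and $\phi_2(t)=t-1-\log t$. Then

$$S(p)=\frac1m\sum_r\phi_1(mp_r),\qquad K(p)=\frac1m\sum_r\phi_2(mp_r).$$

Both functions and their first derivatives vanish at $1$, and $\phi_1''/\phi_2''=t$. By the monotone form of l'Hôpital's rule, $\phi_1/\phi_2$ is increasing, with limit $1$ at $t=1$. This comparison is known; see [15].

Letting $p\to u$ gives $\gamma_m\le1$. Since $mp_r\le m$, we also have

$$\gamma_m\ge\frac{\phi_2(m)}{\phi_1(m)}=\frac{1+o(1)}{\log m},$$

and the middle term is positive for every $m\ge2$.

For the matching upper bound, take $p=(1-t)u+te_1$ with $t=1/\log m$. Then $K(p)\le-\log(1-t)$ and $S(p)\ge t\log(tm)-t$.

Finally, for $m=2$ and $p_1=(1+y)/2$,

$$K=\sum_{j\ge1}\frac{y^{2j}}{2j}\ge\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}=S.$$

Thus $\gamma_2=1$. ■

## Appendix C

***Proof of Lemma 4*:** For an action $r$ with $p_r>0$, put

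$$R_r=(1-a)p+ae_r,\qquad P_r=(1-b)p+b\bar e_r.$$

We first prove that

$$S(R_r)-S(P_r)\ge\kappa\,[\log(mp_r)-b(6+4\log m)]. \tag{21}$$

For the reward step,

$$S(R_r)=(1-a)S(p)+a\log(mp_r)+\mathrm{KL}(R_r\|p). \tag{22}$$

For the penalty step, let $t_s=(1-b)p_s+b/(m-1)$ for all $s$. Then

$$t=\Big(1+\frac b{m-1}\Big)q,\qquad q=(1-\sigma)p+\sigma u,\qquad \sigma=\frac{b'}{1+b/(m-1)}\le2b.$$

The vector $P_r$ agrees with $t$ outside coordinate $r$. Gibbs' inequality gives $\sum_sp_s\log(m(P_r)_s)\le S(p)$. Hence

$$S(P_r)\le(1-b)S(p)+\frac b{m-1}\sum_{s\ne r}\log(mt_s).$$

We have $\sum_s\log(mt_s)\le2b-mK(q)$. Also, $t_r\ge(1-b)p_r$ gives $\log(mt_r)\ge\log(mp_r)-2b$. Combining these bounds with (22) and $b/(m-1)\le\kappa$ yields

$$S(R_r)-S(P_r)\ge\kappa\log(mp_r)-[(a-b)S(p)-b'K(q)]-4b\kappa. \tag{23}$$

If $a\le b$, this proves (21).

Otherwise put $g=(a-b)/b'$, so that $0<g\le\gamma_m\le1$. We have $(1-\sigma)p=q-\sigma u$ and $\mathrm{KL}(p\|q)\le-\log(1-\sigma)\le\sigma/(1-\sigma)$. Therefore

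$$(1-\sigma)S(p)\le S(q)+\sigma K(q)+\sigma.$$

Multiplying by $g$ and using $gS(q)\le K(q)$ gives

$$K(q)\ge g\,\frac{(1-\sigma)S(p)-\sigma}{1+\sigma}\ge gS(p)-g\sigma(2\log m+1).$$

The bracket in (23) is thus at most $(a-b)\sigma(2\log m+1)\le\kappa b(4\log m+2)$. This proves (21).

When action $r$ is chosen, $p'=(1-\beta)R_r+\beta P_r$. By convexity of $S$,

$$\mathrm E\,S(p')\le\sum_rp_rS(R_r)-\sum_rp_rd_r\,[S(R_r)-S(P_r)].$$

Relative entropy is at most the chi-square divergence, so $\mathrm{KL}(R_r\|p)\le a^2(1/p_r-1)$. By (22), the first sum is at most $S(p)+a^2(m-1)$. Together with (21) and $a\le\kappa$, this gives

$$J(p,d)\le\frac{S(p)-\mathrm E\,S(p')}{\kappa}+a(m-1)+b(6+4\log m).$$

Finally, $a\le3b$, and $3m+3+4\log m\le6m$ for $m\ge2$. ■

## Appendix D

***Proof of Lemma 5*:** By the implicit function theorem, a small change in $d$ preserves the existence of a linearly stable rest point with $J>0$. We may therefore assume that $d$ is not constant. Rescale it so that $\pi\cdot d=1$. Put $z=\pi\circ d$ and $g_r=\log(m\pi_r)$. Then $z$ is a probability vector, and $J_0:=z\cdot g=J(\pi,d)>0$.

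*Step 1: A law on joint actions.* For $n$ cells, consider the event

$$\mathcal T=\Big\{x:\sum_ig_{x_i}\ge nJ_0/2\Big\}.$$

By Hoeffding's inequality, $\varepsilon_n=z^{\otimes n}(\mathcal T^c)$ is exponentially small in $n$. Let $\nu_1$ be $z^{\otimes n}$ conditioned on $\mathcal T$. Its one-cell marginals all equal some $z'$, whose total variation distance from $z$ is at most $\varepsilon_n$.

For large $n$, the vector $z''=z+(n-1)(z-z')$ is a probability vector. Draw $x$ from $\nu_1$, choose one cell uniformly, and redraw its action from $z''$. Call the resulting law $\nu_2$. Its marginals are $(1-1/n)z'+z''/n=z$. Redrawing from $z$ would preserve $z^{\otimes n}$, so $\nu_2$ is within $n\varepsilon_n$ of $z^{\otimes n}$.

Set

$$\nu=(1-e^{-n^2})\nu_2+e^{-n^2}z^{\otimes n}.$$

This law has full support, has marginals $z$, and is within $n\varepsilon_n$ of $z^{\otimes n}$.

*Step 2: The penalty.* Let $p^*=(\pi,\dots,\pi)$ and

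$$H(x)=c\,\frac{\nu(x)}{\prod_i\pi_{x_i}},$$

where $c>0$ is chosen so that $H\le1$. Then $H(p^*)=c$, and

$$\frac{H(u)}{H(p^*)}=\mathrm E_\nu\, e^{-\sum_ig_{x_i}}\le e^{-nJ_0/2+2\|g\|_\infty}+e^{-n^2+n\|g\|_\infty}.$$

This is less than $1$ for large $n$. At $p^*$ we also have $\partial H/\partial p_{ir}=cd_r$, which is not constant in $r$. Hence $H$ takes smaller values arbitrarily near $p^*$.

*Step 3: Stability.* The field of the team is $H(p)v(p)$, where

$$v_i(p)=\sum_rz_{ir}(p)\,\xi_r(p_i). \tag{24}$$

Here $z_i(p)$ is the $i$th marginal of the law proportional to $H(x)\prod_jp_{jx_j}$. At $p^*$ this law is $\nu$. Consequently $z_i(p^*)=z$ and $v(p^*)=0$. Differentiation gives

$$\frac{\partial z_{ir}}{\partial p_{js}}(p^*)=\frac1{\pi_s}\operatorname{Cov}_\nu\big(\mathbf 1_{x_i=r},\mathbf 1_{x_j=s}\big). \tag{25}$$

If $\nu$ were $z^{\otimes n}$, we would have $v_i(p)=f(p_i,d)/(p_i\cdot d)$. The Jacobian would then be the direct sum of $n$ copies of the stable single-cell Jacobian $M$. By (24) and (25), the actual Jacobian differs from this direct sum by $O(n\varepsilon_n)$ in each entry. The difference therefore has operator norm $O(n^2\varepsilon_n)$, which tends to zero.

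On the single-cell tangent space, choose a positive definite $Q$ with $M^{\mathsf T}Q+QM=-I$. The direct sum of $n$ copies of $Q$ has norm independent of $n$. For large $n$ it is thus a strict Lyapunov matrix for the actual Jacobian. This proves linear stability. ■

## Appendix E

***Proof of Lemma 6*:** Write $H_*=H(p^*)$, and let $p^j$ be the configuration of block $j$. Then $\Phi(p)=\prod_jH(p^j)$, and the field in block $j$ is $\Phi(p)v(p^j)$, with $v$ as in (24). Norms are Euclidean, and balls are taken in the affine hull of the configuration space. The positive constants $c,C,C_1$ do not depend on $L$ or $a$. We first fix a large $L$ and then let $a\to0$.

By linear stability, there is a positive definite quadratic function $W_0$, centered at $p^*$, such that

$$\nabla W_0\cdot v\le-cW_0\quad\text{on }\{W_0\le2\}. \tag{26}$$

We scale $W_0$ so that this ellipsoid lies in the interior. Choose $p^\circ$ with $W_0(p^\circ)<1$ and $H(p^\circ)<H_*$. Increasing $\omega$ only strengthens the claim, so assume that $H(p^\circ)<\omega<H_*\le1$.

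In the product team, the ratios $d_{ir}/d_{is}$ are at most $\max H/\min H$. By Lemma 2(iii), there is $\tau>0$, independent of $L$, such that all coordinates are at least $4\tau$ on the support of every limit law. Decrease $\tau$ so that this also holds at $p^\circ$. Fix $0<\delta\le\tau$ such that the closed ball of radius $2\delta$ about $p^\circ$ lies in $\{W_0\le2\}$.

Define

$$W(p)=\sum_jW_0(p^j),\qquad U=\{W\le1\},$$

$$O=\{p:\ \Phi(p)<\omega^L\text{ and all coordinates exceed }3\tau\}.$$

Since $O$ is open, it suffices to prove that $\mu_a(O)\to0$ for stationary laws $\mu_a$.

The function $\log H$ is Lipschitz, so

$$|\log\Phi(p)-\log\Phi(q)|\le C\sqrt L\,|p-q|. \tag{27}$$

In particular, $\Phi\ge H_*^Le^{-C\sqrt L}$ on $\{W\le2\}$. Hence $U\cap O=\emptyset$ for large $L$.

*Step 1: Leaving $U$.* For small $a$, one step from $\{W\le2\}$ changes $W$ by at most $a\Lambda$, where $\Lambda=C\sqrt L$. On the shell $\{1/2\le W\le2\}$, (26) and Taylor's formula bound the conditional mean change by $-as$, where

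$$s=H_*^Le^{-C\sqrt L}.$$

We claim that, for $p\in U$ and every integer $N\ge1/(as)$,

$$\Pr\nolimits_p\big(p(N)\notin U\big)\le N^2\exp\Big(-\frac s{16a\Lambda^2}\Big). \tag{28}$$

Write $W_k=W(p(k))$ and suppose that $W_N>1$. Let $\sigma$ be the smaller of $N$ and the first time at which $W_k>2$. Let $j$ be one more than the last time before $\sigma$ at which $W_k<1/2$, or let $j=0$ if there is no such time. The process lies in the shell at times $j,\dots,\sigma-1$. Put $\ell=\sigma-j$. There are three cases.

- If $j\ge1$, then $W_j\le1/2+a\Lambda\le3/4$, so $W_\sigma-W_j\ge1/4$.
- If $j=0$ and $W_\sigma>2$, then $W_\sigma-W_j\ge1$.
- Otherwise $j=0$ and $\sigma=N$, so $W_\sigma-W_j\ge0$ and $\ell as\ge1$.

In every case, the centered increments of $W$ over these $\ell$ steps sum to at least $1/4+\ell as/2$. The centered increments, set to zero at steps that start outside the shell, are martingale differences bounded by $2a\Lambda$. For fixed $j$ and $\ell$, Azuma's inequality bounds the probability of such a sum by

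$$\exp\Big(-\frac{(1/4+\ell as/2)^2}{8\ell a^2\Lambda^2}\Big)\le\exp\Big(-\frac s{16a\Lambda^2}\Big).$$

A union bound over $j$ and $\ell$ proves (28).

*Step 2: A path of low penalty.* Fix $p\in O$. Move the blocks to $p^\circ$ one at a time along straight segments, beginning with those for which $H(p^j)\ge H(p^\circ)$.

At the successive endpoints of these segments, $\Phi$ first decreases and then increases to $H(p^\circ)^L$. It is therefore at most $\omega^L$ at every endpoint. Along a segment it is at most $\omega^L\max H/\min H$.

The path has length at most $CL$, and all its coordinates are at least $3\tau$. Within distance $2\delta$ of the path, all coordinates are at least $\tau$, and (27) gives

$$\Phi\le\eta:=\omega^Le^{C\sqrt L}.$$

Put $N_1=\lceil1/(a\eta)\rceil$. Let $y(0)=p,y(1),\dots,y(N_1)$ be equally spaced along the path. Then $|y(k+1)-y(k)|\le CLa\eta$.

*Step 3: Following the path.* We define a modified process, with law $\widetilde\Pr$, that uses the same updates but samples actions differently. Put $X_k=p(k)-y(k)$. Until $|X_k|$ first exceeds $2\delta$, cell $i$ samples from

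$$\tilde p_i=p_i+\frac g{\rho(p_i)}\,(y_i(k)-p_i),$$

where $0<g\le\min\rho$ is chosen below. After that time, the original sampling is used.

Each $\tilde p_i$ lies on the segment from $p_i$ to $y_i(k)$. Thus $\tilde p$ is within $2\delta$ of $y(k)$, and every cell has mean penalty at most $\eta$. The increment of cell $i$ is

$$a\,[\rho(p_i)(e_{x_i}-p_i)+\beta_i\,\xi_{x_i}(p_i)].$$

Before the stopping time it follows that

$$X_{k+1}=(1-ag)X_k+a\,r_k+a\,\zeta_k.$$

Here $|r_k|\le C_1L\eta$, with $C_1$ independent of $g$. The $\zeta_k$ are martingale differences with $|\zeta_k|\le C\sqrt L$, which we set to zero from the stopping time on. Choose $g=C_1L\eta/\delta$. Since $\omega<1$, we have $g\le\min\rho$ for large $L$.

Solve the recursion from $X_0=0$. The terms $r_k$ contribute at most $C_1L\eta/g=\delta$ to the norm of the solution. By summation by parts, the terms $\zeta_k$ contribute at most

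$$2\max_{k\le N_1}\Big|a\sum_{j<k}\zeta_j\Big|.$$

By Doob's inequality, this exceeds $\delta$ with probability at most $CLa^2N_1$, which tends to zero with $a$. Let $\mathcal A$ be the event that $|X_k|\le2\delta$ for all $k\le N_1$. For small $a$, we have shown that $\widetilde\Pr(\mathcal A)\ge1/2$.

The signals have the same conditional law given the actions in both processes. By the chi-square bound, the relative entropy of one step is at most

$$\frac{g^2(2\delta)^2}{\tau(\min\rho)^2}\le CL^2\eta^2.$$

The chain rule gives $\mathrm{KL}(\widetilde\Pr\|\Pr)\le CL^2\eta/a$ over $N_1$ steps. The data processing inequality gives

$$\widetilde\Pr(\mathcal A)\log\frac1{\Pr(\mathcal A)}\le\mathrm{KL}(\widetilde\Pr\|\Pr)+\log2.$$

Hence $\Pr(\mathcal A)\ge\frac14\exp(-CL^2\eta/a)$.

*Step 4: Entering $U$.* On $\mathcal A$, every block of $p(N_1)$ lies in $\{W_0\le2\}$. By (26) and $\Phi\ge(\min H)^L$, the flow $\dot p=f(p)$ brings all such configurations into $\{W\le1/2\}$ at a common time $t$. We may take $t\ge1/s$.

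Over this fixed time, the chain converges in probability to the flow as $a\to0$, uniformly in its starting point. This is the usual consequence of Doob's and Gronwall's inequalities. With $N=N_1+\lceil t/a\rceil$ and $a$ small, we obtain

$$\Pr\nolimits_p\big(p(N)\in U\big)\ge\frac18\exp\Big(-\frac{CL^2\eta}a\Big)\quad\text{for all }p\in O. \tag{29}$$

*Step 5: Stationarity.* Under $\mu_a$, the events $\{p(0)\notin U,\ p(N)\in U\}$ and $\{p(0)\in U,\ p(N)\notin U\}$ have the same probability. Therefore (28) and (29) give

$$\mu_a(O)\le8N^2\exp\Big[-\frac1a\Big(\frac s{16\Lambda^2}-CL^2\eta\Big)\Big].$$

The first term in parentheses is $H_*^Le^{-O(\sqrt L)}$, and the second is $\omega^Le^{O(\sqrt L)}$. Their difference is positive for all large $L$. For each such $L$ we have $N=O(1/a)$, so $\mu_a(O)\to0$. ■
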